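# Optimal Wasserstein-Robust Classification in Polynomial Time for Every Known Log-Concave Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of the worst-case misclassification probability over a Wasserstein ball of radius $\epsilon$, with no restriction on the classifier or on the labels. We show that if the features follow any known log-concave distribution on $\mathbb R^d$, this problem can be solved to any fixed accuracy, from random labelled examples, in time $d^{O(1/\epsilon^2)}$. The order of the exponent is optimal, and the same upper bound holds for the usual adversarial risk. Approximation by polynomials of bounded degree fails in this generality. We instead run Langevin dynamics from all data points with a common noise, and show that the trajectories merge in time $O(\log d)$ while retaining an inverse-polynomial trace of every smooth function. The same argument determines, up to a constant in the exponent, the metric entropy of Lipschitz functions under every isotropic log-concave distribution.

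## 1 Introduction

A classifier can be accurate on typical data and still change its answer when an input is moved slightly. Distributionally robust optimization (DRO) addresses this weakness by charging the classifier for its error under the worst distribution near the true one.

Ho-Nguyen and Wright [14] analyzed this model for the zero-one loss and Wasserstein ambiguity. They showed that, for any family of classifiers, it maximizes a conditional value-at-risk of the margin. For linear classifiers, they reduced it to a nonconvex ramp loss problem. They then proved that the nonconvexity is harmless if the features are spherically symmetric and the labels come from a halfspace.

Their work leaves open how far this tractability extends. With arbitrary labels, the most robust classifier need not be linear. Optimizing over all classifiers, on the other hand, appears to require exponentially many examples, because a smaller sample consists of well-separated points and any labelling of it can be fitted robustly.

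In this paper, we show that log-concavity of a known feature distribution suffices to solve the unrestricted problem in polynomial time.

### 1.1 Problem description

Let $\xi=(x,y)\sim P$ on $\mathbb R^d\times\{\pm1\}$, and let $|\cdot|$ be the Euclidean norm. A classifier is any Borel function $w:\mathbb R^d\to\mathbb R$. Its margin and its adversarial risk are
$$D(w,\xi):=\inf\{|x-x'|:\ y\,w(x')\le0\},\qquad A_r(w):=P[D(w,\xi)\le r].$$
Let $d_W$ be the 1-Wasserstein distance in which features move at Euclidean cost and labels cannot change. The DRO risk is
$$R_\epsilon(w):=\sup_{P':\,d_W(P,P')\le\epsilon}P'[y\,w(x)\le0].$$
For $\epsilon>0$, Wasserstein duality ([6, 12]; see [14, Lemma 2.3]) gives
$$R_\epsilon(w)=\inf_{\tau>0}\Big\{\frac\epsilon\tau+\frac1\tau\int_0^\tau A_r(w)\,dr\Big\}.\tag{1}$$
The second term is the expected ramp loss $\mathbb E(1-D/\tau)_+$. We write $R^*_\epsilon$ and $A^*_r$ for the infima over all classifiers.

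A probability measure $\mu$ has Poincaré constant at most $\kappa$ if $\operatorname{Var}_\mu f\le\kappa\int|\nabla f|^2d\mu$ for all locally Lipschitz $f$. Throughout, $G$ is a standard Gaussian vector, and $C$ denotes universal constants.

**Assumption 1.1.** The law of $x$ is at most $M\mu$, where $M\ge1$ and $\mu$ is a probability measure with a log-concave density and Poincaré constant at most 1. An oracle draws samples $X\sim\mu$ and evaluates the denoiser $z\mapsto\mathbb E[X\mid X+\sqrt\sigma G=z]$ for $\sigma\in[1,2]$.

Nothing is assumed about the labels, which are seen only through independent draws from $P$. We count operations on real numbers.

The Poincaré condition only fixes the unit of length. The Poincaré constant of a log-concave measure is at most $C\|\operatorname{Cov}\mu\|_{\rm op}$ [3], so this unit is comparable to the largest standard deviation. We use [3] only for this translation.

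### 1.2 Contributions and outline

Our main result, Theorem 3.4, is an algorithm that finds a deterministic classifier $\hat w$ with
$$R_\epsilon(\hat w)\le R^*_\epsilon+\delta\qquad\text{in time}\qquad(2d)^{\operatorname{poly}(M/\delta)/\epsilon^2}.$$
The same holds for $A_\epsilon$, with no loss in the radius. We need no curvature, symmetry, independence or subgaussian tails.

Section 2 contains the main new step. For every log-concave measure, we construct polynomially many computable features that approximate Lipschitz functions to any fixed accuracy. This also gives a sharp entropy bound, Corollary 2.5.

In Section 3, we replace the ramp loss problem by a convex program and solve it over these features. In Section 4, we show that $d^{\Omega(1/\epsilon^2)}$ examples are necessary, and that polynomials of bounded degree cannot replace our features.

### 1.3 Related work

The optimal adversarial risk has a description through optimal transport [4, 20]. Without distributional assumptions, robust learning can be computationally hard [7].

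The closest algorithmic work is that of Lange and Vasilyan [18] and of Lange, Marcussen and Vasilyan [17]. The first learns halfspaces robustly under subgaussian log-concave marginals. The second gives agnostic learners of robust classifiers, including one for strongly log-concave marginals. That learner uses Gaussian-smoothed polynomials whose degree depends on the curvature bound, and we use Gaussian smoothing in a similar way. These polynomial methods do not need the marginal to be known, whereas ours does.

Bizeul and Klartag [5] proved a lower bound on the entropy of Lipschitz functions under every isotropic log-concave measure. They matched it when polynomials approximate at the Gaussian rate, which is now known to hold under strong log-concavity [2]. Corollary 2.5 removes that hypothesis.

We rely on a monotonicity theorem of Klartag and Putterman [16]. Synchronization by a common noise is a known phenomenon [11], and our quantitative form uses the classical Bochner and matrix Feynman–Kac formulas, as in the Helffer–Sjöstrand method [13]. Combining a coupling with a change of measure is familiar from dimension-free Harnack inequalities [23]. We also borrow random features [21], randomized and denoised smoothing [10, 22], and convexification through level sets [9, 19].

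## 2 Random Features for Log-Concave Distributions

In this section, $\mu$ has a log-concave density and Poincaré constant at most 2. Put $\mu_s:=\mu*N(0,sI)$ and
$$H_sF(x):=\mathbb E\,F(x+\sqrt sG),\qquad Q_sg(z):=\mathbb E[g(X)\mid X+\sqrt sG=z].$$
The contraction $Q_s:L^2(\mu)\to L^2(\mu_s)$ is the adjoint of $H_s$. Unmarked norms $\|\cdot\|$ are $L^2$ norms under the relevant measure.

Write $\nu:=\mu_1=e^{-U}dz$. Then $\nu$ has Poincaré constant at most 3, and $0\preceq\nabla^2U\preceq I$. The oracle evaluates $\nabla U(z)=z-\mathbb E[X\mid X+G=z]$. Consider
$$dZ_t=-\nabla U(Z_t)\,dt+\sqrt2\,dW_t,\qquad Z_0=x+G_0.$$
Its generator $\mathcal L=\Delta-\nabla U\cdot\nabla$ is self-adjoint on $L^2(\nu)$. Fix $T\ge1$, collect the Gaussian noise as $\omega=(G_0,W)$, and define
$$\Psi(x,\omega):=Z_T,\qquad v(x):=\Psi(x,\omega)-\Psi(\bar X,\omega),$$
where $\bar X\sim\mu$ is an independent reference point.

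### 2.1 Synchronization

Although $U$ may have no uniform curvature, typical trajectories approach each other exponentially fast.

**Proposition 2.1.** *If $X\sim\mu$ is independent of $(\omega,\bar X)$, then $\mathbb E|v(X)|^2\le4d\,e^{-T/6}$.*

*Proof.* For a smooth compactly supported vector field $u$, put
$$\mathcal E(u):=\int\big(\|\nabla u\|_{\rm HS}^2+u^\top\nabla^2U\,u\big)d\nu,\qquad\nabla^*u:=\nabla U\cdot u-\operatorname{div}u.$$
Integration by parts gives
$$\|\nabla^*u\|^2=\int\Big(\sum_{i,j}\partial_iu_j\,\partial_ju_i+u^\top\nabla^2U\,u\Big)d\nu\le\mathcal E(u).$$
Let $\bar u=\int u\,d\nu$, and let $l$ be the mean-zero affine function with gradient $\bar u$. Then
$$|\bar u|^2=\int l\,\nabla^*u\,d\nu\le\sqrt3\,|\bar u|\,\mathcal E(u)^{1/2}.$$
The Poincaré inequality also gives $\|u-\bar u\|^2\le3\mathcal E(u)$. Hence
$$\|u\|^2\le6\,\mathcal E(u).\tag{2}$$
By density, (2) holds for all vector fields in $H^1(\nu)$, whether or not they are gradients.

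The Jacobian $Y_t=\partial Z_t/\partial Z_0$ solves $\dot Y_t=-\nabla^2U(Z_t)Y_t$. For a matrix field $\Xi$, define
$$\mathcal T_t\Xi(z):=\mathbb E[Y_t^\top\Xi(Z_t)Y_t\mid Z_0=z],\qquad\mathcal V\Xi:=\nabla^2U\,\Xi+\Xi\,\nabla^2U.$$
Differentiating the Jacobian in its initial time and using the Markov property gives
$$\mathcal T_t=e^{t\mathcal L}-\int_0^te^{r\mathcal L}\,\mathcal V\,\mathcal T_{t-r}\,dr.$$
Since $\mathcal V$ is bounded and self-adjoint, $\mathcal T_t$ is the self-adjoint semigroup $e^{t(\mathcal L-\mathcal V)}$.

The quadratic form of $\mathcal V-\mathcal L$ at $\Xi$ is the sum of $\mathcal E$ over the columns of $\Xi$, plus the nonnegative term $\int\operatorname{tr}(\Xi\,\nabla^2U\,\Xi^\top)d\nu$. Thus (2) gives $\|\mathcal T_t\|\le e^{-t/6}$. When $Z_0\sim\nu$, it follows that
$$\mathbb E\|Y_T\|^2_{\rm HS}=\langle I,\mathcal T_TI\rangle\le d\,e^{-T/6}.$$

Finally, fix $\omega$ and apply the Poincaré inequality of $\mu$ to each coordinate of $\Psi(\cdot,\omega)$. Averaging over $\omega$ gives $\mathbb E|v(X)|^2\le4\,\mathbb E\|Y_T\|_{\rm HS}^2$. ∎

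We now add a last Gaussian step, of variance $S:=600T$. With $G$ independent of $(\omega,\bar X)$, define
$$KF(x):=\mathbb E\,F\big(\Psi(x,\omega)+\sqrt SG\big),\qquad\ell(x):=\exp\Big(\frac{G\cdot v(x)}{\sqrt S}-\frac{|v(x)|^2}{2S}\Big).$$
Thus $K=H_1e^{T\mathcal L}H_S$ is a contraction from $L^2(\mu_{1+S})$ to $L^2(\mu)$. Let
$$\Omega:=\{x:\ \mathbb E\min\{1,|v(x)|\}\le1/4\}.$$

**Lemma 2.2.** *Suppose that $\mu(\Omega)\ge1/2$. For $F\in L^2(\mu_{1+S})$, put*
$$a:=F\big(\Psi(\bar X,\omega)+\sqrt SG\big)\,\mathbf 1(\bar X\in\Omega)/\mu(\Omega).$$
*Then $\mathbb Ea^2\le4\|F\|^2$, and every $x\in\Omega$ satisfies*
$$\mathbb E\big[\ell(x)^4\,\mathbf 1(\bar X\in\Omega)\big]\le3,\qquad KF(x)=\mathbb E[a\,\ell(x)].$$

*Proof.* By stationarity, $\Psi(\bar X,\omega)\sim\nu$. This gives the bound on $\mathbb Ea^2$.

Fix $x,x'\in\Omega$, and put $\varrho(\omega):=|\Psi(x,\omega)-\Psi(x',\omega)|$. With probability at least $1/2$, both $|v(x)|$ and $|v(x')|$ are less than 1. So $\mathbb P[\varrho\le2]\ge1/2$.

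Since $\nabla U$ is monotone, shifting $(G_0,W)$ by $(g,\gamma)$ moves $Z_T$ by at most $|g|+\sqrt2\int_0^T|\dot\gamma|$. Hence $\varrho$ is $\sqrt{12T}$-Lipschitz in the Cameron–Martin norm. The Gaussian isoperimetric inequality gives
$$\mathbb P[\varrho>2+r]\le e^{-r^2/(24T)}.$$
Using $\varrho^2\le8+2(\varrho-2)_+^2$, we obtain $\mathbb E\,e^{6\varrho^2/S}\le2e^{48/S}\le3$. Since $\mathbb E_G\,\ell(x)^4=e^{6|v(x)|^2/S}$, conditioning on $\bar X=x'$ proves the moment bound.

In particular, $a\,\ell(x)$ is integrable. Given $(\omega,\bar X)$, the weight $\ell(x)$ shifts $\sqrt SG$ by $v(x)$, which replaces $\Psi(\bar X,\omega)$ by $\Psi(x,\omega)$. This proves the last identity. ∎

### 2.2 Approximation by the range of the flow

Next we show that smooth functions are close to $KF$ for some $F$ of moderate norm. We use the following result of Klartag and Putterman [16, Proposition 2.3, Theorem 2.4 and Lemma 2.5]. For any measure $\mu$ with a log-concave density and any nonzero $g\in H^1(\mu)$,
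$$\frac d{ds}\|Q_sg\|^2=-\|\nabla Q_sg\|^2,\qquad\frac{\|\nabla Q_sg\|^2}{\|Q_sg\|^2}\ \text{ is nonincreasing in }s\ge0.\tag{3}$$

We consider two kinds of target function $f$. Each has an error $e_\lambda$ that depends on a parameter $\lambda\ge1$.

- **(a)** $f=H_sF_0$ with $|F_0|\le1$ and $0<s\le1$. Here $e_\lambda:=e^{-\lambda s}$.
- **(b)** $f$ is 1-Lipschitz with mean zero. Here $e_\lambda:=3/\sqrt\lambda$.

In both cases $\|f\|\le2$ and $\|f\|_{L^4(\mu)}\le C$. For (b), this follows from the Poincaré inequality applied to $f$ and $f^2$.

**Proposition 2.3.** *Let $\Theta:=1+2T+S$ and $B:=2e^{\lambda\Theta}$. For each $f$ of type (a) or (b), there is an $F$ with $\|F\|\le B$ and $\|f-KF\|\le e_\lambda$.*

*Proof.* By convex duality, it suffices to show that
$$\langle g,f\rangle-B\|K^*g\|\le e_\lambda$$
for smooth compactly supported $g$ with $\|g\|=1$. This is immediate if $\|K^*g\|\ge e^{-\lambda\Theta}$, so assume the opposite.

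The operator $K^*$ applies $Q_1$, then $e^{T\mathcal L}$, and then the operator $Q_S$ of the log-concave measure $\nu$. Let $r$ be the Rayleigh quotient in (3) at $s=1$. Integrating (3) gives $r\le-\log\|Q_1g\|^2$. The Rayleigh quotient cannot increase along $e^{t\mathcal L}$, by the spectral theorem. It cannot increase in the last stage either, by (3) for $\nu$. Therefore
$$\|K^*g\|^2\ge e^{-(2T+S)r}\|Q_1g\|^2\ge\|Q_1g\|^{2\Theta}.$$
So $\|Q_1g\|\le e^{-\lambda}$. By (3), the function $\psi(s):=\|Q_sg\|^2$ is log-convex, and hence
$$\psi(s)\le e^{-2\lambda s}\qquad(0\le s\le1).$$

In case (a), we conclude that $\langle g,f\rangle=\langle Q_sg,F_0\rangle\le e^{-\lambda s}$.

In case (b), (3) gives $\|\nabla Q_sf\|\le1$. Polarizing its first identity,
$$\langle g,f\rangle=\langle Q_1g,Q_1f\rangle+\int_0^1\langle\nabla Q_sg,\nabla Q_sf\rangle\,ds\le2e^{-\lambda}+\int_0^1\sqrt{-\psi'(s)}\,ds.$$
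Integration by parts shows that $\int_0^1(-\psi')e^{\lambda s}ds\le2$. By Cauchy–Schwarz, the last integral is at most $\sqrt{2/\lambda}$. The total is at most $3/\sqrt\lambda$. ∎

### 2.3 The features

Proposition 2.1 lets us take $T$ of order $\log d$, and then the norm $B$ is polynomial in $d$. We can therefore afford to sample the expectation in Lemma 2.2.

**Theorem 2.4.** *Let $\lambda\ge1$, $0<\beta\le1/2$ and $N:=\lceil(d/\beta)^{C\lambda}\rceil$. There are random continuous functions $\phi_1,\dots,\phi_N:\mathbb R^d\to[0,1]$, which can be drawn and evaluated with $\operatorname{poly}(N)$ operations and oracle calls, with the following property. For each fixed $f$ of type (a) or (b), with probability at least $1-\beta$, the $\phi_i$ are $N$-Lipschitz and*
$$\min_{\|c\|_1\le N}\Big\|f-\sum_ic_i\phi_i\Big\|_{L^2(\mu)}\le e_\lambda+\beta.$$

*Proof.* Put $\zeta:=\beta^2/C_0$ for a large constant $C_0$, and $T:=6\log(4d/\zeta^8)$. Proposition 2.1 gives $\mathbb E|v(X)|\le\zeta^4$, so $\mu(\Omega^c)\le4\zeta^4$. Take $B$ from Proposition 2.3 and put $B':=B/\zeta$. A large enough exponent in $N$ ensures that $N\ge C_0(B/\zeta)^4$.

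Draw $N$ independent copies of $(\omega,\bar X,G)$, and define
$$\chi(x):=\Big(1-\frac8N\sum_i\min\{1,|v_i(x)|\}\Big)_+,\qquad\phi_i(x):=\chi(x)\min\{1,\ell_i(x)/B'\}.$$
Given $f$, take $F$ from Proposition 2.3 and the variables $a_i$ from Lemma 2.2. Set
$$c_i:=a_iB'/N,\qquad\hat f:=\frac1N\sum_ia_i\min\{\ell_i,B'\}.$$
Then $\sum_ic_i\phi_i=\chi\hat f$ and $|\hat f|\le\|c\|_1$. Since $\mathbb E\|c\|_1\le2BB'$, we have $\|c\|_1\le N$ except with probability $\zeta$. Decompose
$$f-\chi\hat f=\chi\mathbf 1_\Omega(f-KF)+(1-\chi\mathbf 1_\Omega)f+\chi\mathbf 1_\Omega(KF-\hat f)-\chi\mathbf 1_{\Omega^c}\hat f.$$
The first term has norm at most $e_\lambda$. We bound the other three in turn.

1. We have $\mathbb E\int(1-\chi\mathbf 1_\Omega)d\mu\le12\zeta^4$. By Hölder's inequality, the second term has expected norm at most $C\zeta$.

2. For $x\in\Omega$, Lemma 2.2 bounds the bias of $\hat f(x)$ by $\mathbb E[|a|\,\ell(x)^2]/B'\le4\zeta$. Its variance is at most $4B^2B'^2/N\le\zeta^2$. So the third term has expected norm at most $5\zeta$.

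3. For $x\notin\Omega$, Hoeffding's inequality gives $\mathbb P[\chi(x)\ne0]\le e^{-N/32}$. Restricted to the event $\|c\|_1\le N$, the fourth term thus has expected norm at most $Ne^{-N/64}\le\zeta$.

To compute the features, replace $\Psi$ by its Euler scheme with step $t_0\le1$ and the same noise. The map $z\mapsto z-t_0\nabla U(z)$ is nonexpansive, so local errors add. Under $\nu$ we have $\mathbb E|\nabla U|^2=\mathbb E\,\Delta U\le d$. Hence, for $x\sim\mu$, the root mean square error at time $T$ is at most $CT\sqrt{dt_0}$.

Writing $\ell_i=\exp(|G_i|^2/2-|G_i-v_i/\sqrt S|^2/2)$ shows that $\min\{1,\ell_i/B'\}$ is $(1+|G_i|)$-Lipschitz in $v_i$. An inverse-polynomial step $t_0$ therefore changes $\sum_ic_i\phi_i$ by at most $\zeta$ in expected norm, uniformly over $\|c\|_1\le N$. The computed features are Lipschitz with constant $9+\max_i|G_i|$, which is at most $N$ except with probability $\zeta$. Markov's inequality completes the proof. ∎

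**Corollary 2.5.** *For $0<\epsilon\le1/2$, there is a subspace of $L^2(\mu)$ of dimension at most $(d/\epsilon)^{C/\epsilon^2}$ that is within distance $\epsilon$ of every 1-Lipschitz function. The logarithm of the $\epsilon$-covering number of the 1-Lipschitz functions of norm at most 1 obeys a bound of the same form.*

*Proof.* Use the parameters above, with $\lambda=C/\epsilon^2$ and $\beta=\epsilon$. Lemma 2.2 gives $|KF(x)|\le3\|F\|$ for every $x\in\Omega$. So $\mathbf 1_\Omega K$ has Hilbert–Schmidt norm at most 3, and it is within operator norm $3/\sqrt n$ of an operator of rank $n$.

Every $f$ of type (b) is within $3/\sqrt\lambda+C\zeta$ of some $\mathbf 1_\Omega KF$ with $\|F\|\le B$. Take $n=\lceil(B/\zeta)^2\rceil$ and add the constant functions. A volumetric net in this subspace gives the second claim. ∎

*Remark 2.1.* For every isotropic log-concave measure, [5, Theorem 1.5] bounds this entropy below by $d^{c/\epsilon^2}$ when $d^{-c}<\epsilon<c$, where $c>0$ is universal. Together with [3], Corollary 2.5 shows that the entropy is $d^{\Theta(1/\epsilon^2)}$ throughout this range.

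## 3 Reformulation and Algorithm for Arbitrary Classifiers

In this section, we return to Assumption 1.1. We represent a margin function by soft versions of its level sets, which turns the ramp loss problem into a convex one.

### 3.1 A convex formulation

Fix $\eta\le1/10$ with $1/\eta$ an integer, and a scale $0<\tau\le1/\eta$. Set
$$J:=\eta^{-3},\qquad h:=\tau/J,\qquad\rho^2:=2M/\eta^4,\qquad s:=\tau^2/\rho^2,\qquad\Lambda:=Je^{\rho^2/2}.$$
Note that $s\le1/2$. For a family $u=(u_{-J},\dots,u_J)$ of bounded $C^1$ functions with bounded gradients, define
$$\Gamma(u):=\sum_{j=-J}^{J-1}\Big(h\max\{|\nabla u_j|,|\nabla u_{j+1}|\}-(u_j-u_{j+1})\Big)_+.$$
Given weights $\alpha_1,\dots,\alpha_J\ge0$ with sum 1, our objective is
$$\Phi(u):=\sum_{j=1}^J\frac{\alpha_j}2\,\mathbb E\big(1-y\,u_{yj}(z)\big)_++\Lambda\big(\mathbb E\,\Gamma(u)(z)^2\big)^{1/2},\tag{4}$$
where $(x,y)\sim P$ and $z=x+\sqrt sG$. The functional $\Phi$ is convex. Although it involves only random perturbations, it controls adversarial ones.

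**Lemma 3.1.** *If $\theta$ is uniform on $[-1,1]$, then*
$$\mathbb E_\theta\sum_j\alpha_jA_{jh}(H_su_0-\theta)\le\Phi(u).$$
*The bound grows by at most $2\eta$ if $H_su_0$ is replaced by a continuous function that is within $\eta$ of it on the closed $\tau$-neighborhood of a set of probability at least $1-\eta$.*

*Proof.* Let $p_j:=H_su_j$. For $|v|\le\tau$, Jensen's inequality, a Gaussian change of measure and Cauchy–Schwarz give
$$\Gamma(p)(x+v)\le H_s\Gamma(u)(x+v)\le e^{\rho^2/2}\big(H_s[\Gamma(u)^2](x)\big)^{1/2}=:V(x).$$
Extend $p_t$ to real $t$ by linear interpolation. If $|v|\le jh$, the function $t\mapsto p_t(x+(1-|t|/j)v)$ has derivative at most $V(x)$ almost everywhere on $[-j,j]$. Integrating over $[0,j]$ or $[-j,0]$ yields
$$y\,p_0(x+v)\ge y\,p_{yj}(x)-JV(x).$$
Thus $D(p_0-\theta,\xi)\le jh$ forces $y\theta\ge y\,p_{yj}(x)-JV(x)$. The probability of this event over $\theta$ is at most
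$$\tfrac12(1-y\,p_{yj}(x))_++JV(x).$$
Jensen's inequality and averaging give the first claim. For the second, the threshold on $y\theta$ moves by at most $\eta$, except on an event of probability $\eta$. ∎

Conversely, the formulation loses little against any classifier.

**Lemma 3.2.** *For every classifier $w$, there are functions $F_j$ with $|F_j|\le1$ such that $u^*_j:=H_{2s}F_j$ satisfies*
$$\Phi(u^*)\le\sum_j\alpha_jA_{jh+6\eta\tau}(w)+2\eta.$$

*Proof.* Let $\mu^z$ be the law of $X\sim\mu$ given $X+\sqrt{3s}\,G=z$. We first show that $\mu^z$ and $\mu^{z'}$ can be coupled at distance at most $|z-z'|$ almost surely.

Suppose that the potential of $\mu$ has a Lipschitz gradient. Run the Langevin diffusions of the two laws from the same point with the same noise. By convexity, their difference $\Delta_t$ satisfies
$$\frac d{dt}|\Delta_t|^2\le-\frac2{3s}|\Delta_t|\big(|\Delta_t|-|z-z'|\big).$$
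So $|\Delta_t|\le|z-z'|$ for all $t$, and we let $t\to\infty$. For a general convex potential, use its Moreau envelopes and take a weak limit of the couplings.

Now define
$$f(x):=\min\{D(w,(x,1)),3\tau\}-\min\{D(w,(x,-1)),3\tau\}.$$
This function is 1-Lipschitz, because a ball on which $w>0$ is disjoint from a ball on which $w<0$. For $0\le r<3\tau$, we have $yf(x)\le r$ exactly when $D(w,\xi)\le r$. Put
$$b:=\eta^2\tau,\qquad h':=e^{3\eta}h,\qquad\sigma_j:=\tanh\frac{f-jh'}b,\qquad F_j:=Q_{3s}\sigma_j.$$
The function $\log\tanh'$ is 2-Lipschitz, and $h'e^{-2h'/b}\ge h$. Hence, for $i\in\{j,j+1\}$ and $|x-x'|\le r$,
$$|\sigma_i(x)-\sigma_i(x')|\le\frac rh\,e^{2r/b}\,(\sigma_j-\sigma_{j+1})(x).$$
The coupling transfers this inequality to the smooth functions $F_j$. Letting $r\to0$ gives $\Gamma(F)=0$, and convolution then gives $\Gamma(u^*)=0$.

Draw $x'$ from $\mu^z$ with $z=x+\sqrt{3s}\,G$. Since $|u_j^*|\le1$, the $j$th loss in (4), without its weight $\alpha_j$, equals
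$$\mathbb E\,\tfrac12\Big(1-\tanh\frac{yf(x')-jh'}b\Big).$$
We have $jh'\le jh+4\eta\tau$. So the integrand is at most $e^{-2/\eta}\le\eta$ whenever $yf(x)>jh+6\eta\tau$ and $|f(x')-f(x)|\le\eta\tau$.

The Brascamp–Lieb inequality [8] gives $\operatorname{Var}_{\mu^z}f\le3s$. When $x\sim\mu$, the points $x,x'$ are independent draws from $\mu^z$ given $z$, so $\mathbb E(f(x')-f(x))^2\le6s$. Under $P$, the second condition therefore fails with probability at most $6Ms/(\eta\tau)^2=3\eta^2\le\eta$. ∎

For the DRO risk, the slack $6\eta\tau$ is absorbed by the integral in (1). For the adversarial risk, we need continuity in the radius.

**Lemma 3.3.** *For all $r,t>0$, we have $A^*_{(1+t)r}\le A_r^*+8Mt$.*

*Proof.* Fix $w$, and let $B_\pm:=\{x:D(w,(x,\pm1))>r\}$. These sets are at distance at least $2r$. Put $r':=(1+t)r$. Let $m$ be the largest mass of a measure on $\{|x-x'|\le2r'\}$ whose marginals are at most $\mu|_{B_-}$ and $\mu|_{B_+}$.

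By Strassen–Kellerer duality [15], $m$ is also the infimum of the total $\mu$-mass that must be deleted from $B_-$ and $B_+$ so that no pair within distance $2r'$ remains. Pass to compact subsets of what remains, and classify each point by the nearer subset. This shows that $A^*_{r'}\le A_{r}(w)+Mm$.

Suppose that $m>0$. Normalize the two marginals, and let $(X_0,X_1)$ be their optimal coupling for the quadratic cost. Then $E:=|X_1-X_0|-2r$ is nonnegative, with mean at most $2tr$.

For log-concave $\mu$ and $p>1$, the functional $\pi\mapsto\int(d\pi/d\mu)^pd\mu$ is convex along quadratic Wasserstein geodesics [1, Theorem 9.4.12]. Letting $p\to\infty$ shows that $X_a:=(1-a)X_0+aX_1$ has law at most $\mu/m$ for each $a\in[0,1]$.

Let $g:=\operatorname{dist}(\cdot,B_-)$. The triangle inequality gives $|g(X_a)-2ra|\le E$. By Markov's inequality,
$$\mu\{|g-2ra|\le4tr\}\ge m/2.$$
The integral of the left side over $a\in[0,1]$ is at most $4t$. Thus $m\le8t$. ∎

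### 3.2 The algorithm

We now minimize an empirical version of (4) over the features of Section 2.

**Theorem 3.4.** *Let Assumption 1.1 hold, and let $\epsilon,\delta\in(0,1]$. There is an algorithm that uses at most $(2d)^{\operatorname{poly}(M/\delta)/\epsilon^2}$ labelled examples, oracle calls and operations, and that with probability at least $0.9$ returns a deterministic classifier $\hat w$ with*
$$R_\epsilon(\hat w)\le R_\epsilon^*+\delta.$$
*The classifier can be evaluated within the same bound. The statement also holds with $A_\epsilon$ in place of $R_\epsilon$.*

*Proof.* We first fix $\tau\in[\epsilon,\epsilon/\eta]$ and the weights $\alpha$. The measure $\mu_{2s}$ is log-concave with Poincaré constant at most 2. The oracle at $\sigma=1+2s$ supplies the required drift. Apply Theorem 2.4 to $\mu_{2s}$, with
$$\beta:=e^{-\rho^2},\qquad\lambda:=\rho^2/s.$$
Then $N\le(2d)^{C\rho^6/\epsilon^2}$. We optimize over the families
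$$u_j=H_sq_j,\qquad q_j=\sum_ic_{ji}\phi_i,\qquad\|c_j\|_1\le N.\tag{5}$$

*Approximation.* Fix a classifier $w$, and take $F_j$ from Lemma 3.2. With probability at least $1-(2J+1)\beta$, we can choose all the $q_j$ so that $\|q_j-H_sF_j\|_{L^2(\mu_{2s})}\le2\beta$.

For any bounded $g$, we have $(H_sg)^2\le H_s(g^2)$ and $|\nabla H_sg|^2\le H_s(g^2)/s$. Also, $z$ has law at most $M\mu_s$, and $h/\sqrt s\le\rho$. Therefore
$$\Phi(u)-\Phi(u^*)\le5\sqrt M\rho\Lambda\,(2J+1)\cdot2\beta\le\eta.$$
It follows that
$$\min_{u\text{ as in }(5)}\Phi(u)\le\sum_j\alpha_jA_{jh+6\eta\tau}(w)+3\eta.\tag{6}$$

*Optimization.* On (5), the integrands in (4) are bounded by $\operatorname{poly}(N)$. They are $\operatorname{poly}(N)$-Lipschitz in the $(2J+1)N$ coefficients. By Hoeffding's inequality and a net, $\operatorname{poly}(N)$ examples estimate $\Phi$ uniformly to within $\eta$.

At each sampled point, Monte Carlo averages estimate $H_s\phi_i(z)$ and $\nabla H_s\phi_i(z)=s^{-1/2}\,\mathbb E[G\,\phi_i(z+\sqrt sG)]$ to any inverse-polynomial accuracy. The resulting problem is a second-order cone program of size $\operatorname{poly}(N)$. Solving it gives a family $\hat u$ within $C\eta$ of the minimum in (6), together with an estimate of $\Phi(\hat u)$ to within $C\eta$.

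*Output.* Draw $G_1,\dots,G_n$ and $\theta$ once, and return
$$\hat w(x):=\frac1n\sum_{k=1}^n\hat q_0(x+\sqrt{2s}\,G_k)-\theta.$$
The function $\hat q_0$ is bounded by $N$ and is $N^2$-Lipschitz. For $n=\operatorname{poly}(N)$, another net argument shows that the average is uniformly within $\eta$ of $H_s\hat u_0$ on the ball of radius $\sqrt{Md/\eta}+\tau$ about the mean of $\mu$. The ball of radius $\sqrt{Md/\eta}$ has probability at least $1-\eta$ under $P$, so Lemma 3.1 applies.

We choose the sample sizes so that all of these events hold together with probability at least $0.95$, for up to $1/\eta$ values of $\tau$. We condition on them from now on.

*The DRO risk.* Take $\alpha_j=1/J$. Run the procedure for each $\tau$ with $\epsilon/\tau\in\{\eta,2\eta,\dots,1\}$, and keep the run with the smallest estimate of $\epsilon/\tau+\Phi(\hat u)$. Since $A_r$ is nondecreasing in $r$, (1) and Lemma 3.1 give
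$$\mathbb E_\theta R_\epsilon(\hat w)\le\epsilon/\tau+\Phi(\hat u)+2\eta.$$

For comparison, fix in advance a classifier $w$ and a scale at which the expression in (1) is at most $R_\epsilon^*+\eta$. A constant classifier shows that $R^*_\epsilon\le1/2$. We may therefore round $\epsilon/\tau$ up to our grid, at a cost of at most $\eta$. At this grid point,
$$\frac1J\sum_jA_{jh+6\eta\tau}(w)\le\frac1\tau\int_0^\tau A_r(w)\,dr+7\eta.$$
Together with (6), this gives $\mathbb E_\theta R_\epsilon(\hat w)\le R_\epsilon^*+C\eta$.

*The adversarial risk.* Take $\tau=\epsilon$ and $\alpha_J=1$. Lemma 3.1, inequality (6) and Lemma 3.3 give $\mathbb E_\theta A_\epsilon(\hat w)\le A^*_\epsilon+CM\eta$.

In both cases the excess risk is nonnegative, because the benchmark ranges over all classifiers. Markov's inequality, with $\eta$ a small multiple of $\delta/M$, completes the proof. ∎

*Remark 3.1.* An oracle of inverse-polynomial accuracy is enough, since its errors accumulate additively along the Euler scheme. For a product measure, the denoiser consists of one-dimensional integrals. In general it is the mean of a strongly log-concave density, which can be estimated by sampling when the density of $\mu$ is given.

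## 4 Optimality of the Exponent

In this section, we show that the order $1/\epsilon^2$ cannot be improved, even for Gaussian features, noiseless labels and unlimited computation. As in entropy lower bounds such as [5], the obstruction is the number of low-degree polynomials.

**Theorem 4.1.** *There is a constant $c>0$ such that the following holds for $\epsilon\le c$ and $d\ge\epsilon^{-4}$. Any algorithm that meets the guarantee for $R_\epsilon$ in Theorem 3.4, with $\mu=N(0,I)$, $M=1$ and $\delta=0.1$, needs at least $c\,d^{c/\epsilon^2}$ labelled examples.*

*Proof.* Put $k:=\lfloor10^{-12}\epsilon^{-2}\rfloor$ and $N_0:=\binom dk\ge d^{k/2}$. Let
$$\varphi(x):=N_0^{-1/2}\Big(\prod_{i\in I}x_i\Big)_{|I|=k}.$$
Draw $a\sim N(0,I_{N_0})$, and label each point by the sign of $w_a(x):=a\cdot\varphi(x)$.

We have $\mathbb E\varphi\varphi^\top=I/N_0$, so $\mathbb E|\varphi|^2=1$. For independent uniform $k$-sets $I,I'$, comparison with sampling with replacement gives
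$$\mathbb E|\varphi|^4=\mathbb E\,3^{|I\cap I'|}\le(1+2k/d)^k.$$
Since $d\ge400k^2$, Chebyshev's inequality gives $\mathbb P[|\varphi(x)|<1/2]\le0.01$. Conditioning on $x$ then gives $\mathbb P[|w_a(x)|\le0.01]\le0.026$.

Next, $\mathbb E\|\nabla^jw_a(x)\|^2_{\rm HS}\le k^j$. With $\tau:=10^{-4}/\sqrt k$, Taylor's formula yields
$$\mathbb E\sup_{|v|\le\tau}|w_a(x+v)-w_a(x)|\le e^{\tau\sqrt k}-1\le1.1\cdot10^{-4}.$$
Hence $\mathbb E_aA_\tau(w_a)\le0.04$. As $\epsilon/\tau\le0.01$, formula (1) gives $\mathbb E_aR^*_\epsilon\le0.05$. An algorithm with the stated guarantee thus has expected misclassification probability at most $0.25$.

Now suppose that the algorithm uses $n\le10^{-6}N_0$ examples, and reveal to it the real values $w_a(x_i)$. Let $\Pi$ be the projection onto the span of the vectors $\varphi(x_i)$. The data determine $\Pi a$ and are independent of $(I-\Pi)a$. Averaged over $a$, the best prediction at a fresh point $x$ errs with probability
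$$\frac1\pi\arccos\frac{|\Pi\varphi(x)|}{|\varphi(x)|}.$$
Since $\mathbb E|\Pi\varphi(x)|^2\le n/N_0$, the ratio is at most $0.02$ with probability at least $0.98$. The expected error therefore exceeds $0.45$, a contradiction. ∎

**Polynomial features.** Let the coordinates of $x$ be independent with density $e^{-|t|}/2$, so that Assumption 1.1 holds after scaling by $1/2$. Set $y=1$ exactly when $\max_ix_i\le\log d$. Then $P[y=1]\to e^{-1/2}$. The classifier $\log d-\max_ix_i$ has $A_r=O(r)$, so $R_\epsilon^*=O(\sqrt\epsilon)$.

The indicator of $y=1$ is $\prod_i\mathbf 1(x_i\le\log d)$. In the orthonormal polynomial basis, each factor has $j$th coefficient $O_j((\log d)^j/d)$ for $j\ge1$. For fixed $k$, the projection of the indicator onto mean-zero polynomials of degree at most $k$ therefore has squared norm at most
$$\big(1+O_k((\log d)^{2k}/d^2)\big)^d-1\longrightarrow0.$$
Thus a robustly classifiable labelling can be asymptotically uncorrelated with every polynomial of bounded degree. The features of Section 2 avoid this obstacle by adapting to $\mu$ through its denoiser. We do not know whether polynomial time is possible when an arbitrary log-concave $\mu$ is accessible only through samples.
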